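\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\rr{\mathbf{r}}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vd{\mathbf{d}}\def\w{\mathbf{w}}
\def\one{\mathbf{1}}\def\N{\mathcal{N}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\rmin{r_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fair Worker Selection Beyond $1-1/e$: Quota-Dependent Ratios for Multi-Round Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection of $k$ out of $n$ workers in each round, where the utility is monotone submodular and worker $u$ is owed a fraction $r_u$ of the rounds. Li, Liu, and Ji gave a $(1-1/e)$-approximation for this problem. For every feasible requirement, we obtain an explicit ratio $\rho>1-1/e$, up to an arbitrarily small loss. It depends only on the smallest quota and on the largest share $\lambda$ that all workers can receive together with their quotas. When all quotas exceed $1/2$, a new algorithm that descends from the full worker set beats even the optimal ratio for the same $k/n$ without fairness. For instance, if every quota equals $\lambda=k/n\ge1/2$, then $\rho=1-(1-\lambda)\lambda^{\lambda/(1-\lambda)}$. We prove matching value-oracle bounds for several families of requirements. They include all requirements with $1/\lambda$ an integer and, for every budget, all equal quotas $r$ with $1/(1-r)$ an integer. Finally, the ratio $\rho$ holds in expectation in every round for a schedule that never falls a full selection behind any quota.
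\end{abstract}

\section{Introduction}
A Federated Learning server can engage only some of its workers in each training task. Always taking the most useful ones gives the others no reason to stay. Li, Liu, and Ji~\cite{LLJ} therefore promise each worker $u$ a fraction $r_u$ of the rounds. This leads to multi-round monotone submodular maximization with cardinality and fairness constraints (MMSM-CF). Their main theorem states that continuous greedy with dependent rounding keeps these promises in the long run and earns a $1-1/e$ fraction of the optimal time-average utility.

That constant comes from instances in which a vanishing fraction of the workers is selected. Without quotas, the best ratio is now known for every value of $k/n$~\cite{FSS,FK}. Those results do not cover MMSM-CF, where the benchmark is a distribution over sets and the output must respect a lower bound for each worker. The ratio also cannot be read from $k/n$, because the quotas of useless workers may consume most of the budget. We ask which ratio is achievable for a given requirement. Our contributions are as follows.

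\begin{itemize}
\item We replace $1-1/e$ by a larger ratio $\rho$ for every feasible requirement (Theorem~\ref{thm:main}). The role of $k/n$ is taken by a \emph{water level} $\lambda$. With this substitution, the entire optimal curve of the problem without quotas remains achievable under arbitrary quotas.

\item We go strictly above that curve whenever all quotas exceed $1/2$, using a new algorithm, FairDown (Theorem~\ref{thm:down}). If all quotas equal $\lambda=k/n$ and $\lambda\to1$, the loss $1-\rho$ is asymptotic to $(1-\lambda)/e$. Without quotas, the optimal loss is asymptotic to $1-\lambda$.

\item We show that beating $\rho$ takes exponentially many queries for broad families of requirements, including families in the range of FairDown (Theorem~\ref{thm:hard}). For the main simulation setting of~\cite{LLJ}, the guarantee rises from $0.632$ to $0.794$, which is optimal for large systems with the same proportions. We do not prove optimality for every requirement.

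\item We combine the ratio $\rho$ with short-term fairness for arbitrary quotas (Theorem~\ref{thm:short}). In~\cite{LLJ}, short-term fairness is proved for equal quotas and comes with no utility bound.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:long} and~\ref{sec:short} treat long-term and short-term fairness. Section~\ref{sec:hard} gives the hardness result, Section~\ref{sec:num} evaluates the ratios, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}
\textbf{Fair Submodular Selection:} Besides the $1-1/e$ bound, \cite{LLJ} proves a second bound that involves the value of the multilinear extension at $\rr$ and thus depends on the utility function. Randomized selection with quotas on groups is studied in~\cite{TYM,TY}, and the ratio obtained in~\cite{TY} for monotone utilities is again $1-1/e$. A different line of work imposes group quotas on a single set~\cite{HTNV,CRSVZ}. We know of no earlier worst-case ratio above $1-1/e$ for MMSM-CF with general quotas.

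\smallskip
\textbf{Density-Dependent Ratios:} Let $\rr=\mathbf0$ and $c=k/n$. Filmus, Schwartz, and Smal~\cite{FSS} observed that measured continuous greedy~\cite{FNS} gives $1-(1-c)^{1/c}$, and they proved hardness bounds for all rational $c$. Feldman and Kuhnle~\cite{FK} closed the gap. They showed that this ratio is optimal for $c\le1/2$, and they matched the hardness bound of~\cite{FSS} for $c\ge1/2$ by adapting continuous double greedy~\cite{BFNS}. Our ratio at $\rr=\mathbf0$ is their curve, and our first two algorithms adapt the same two methods to quotas. Mixing a fractional solution with the uniform vector appears in~\cite{FSS} for coverage functions; we mix with a water-filled vector. To our knowledge, FairDown and its ratio are new.

\smallskip
\textbf{Value-Oracle Hardness:} We use the hidden-partition and smoothing method of Mirrokni, Schapira, and Vondr\'ak~\cite{MSV,Von}. The case $\rr=\mathbf0$ of Theorem~\ref{thm:hard} is known from~\cite{Von,FSS,FK}. We extend these bounds to nonzero quotas and add the family that matches FairDown.

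\smallskip
\textbf{Proportional Scheduling:} Schedules that stay within one selection of prescribed rates are classical~\cite{BCPV}. G\"olz, Peters, and Procaccia~\cite{GPP} obtain randomized ones by cumulative rounding, which builds on dependent rounding~\cite{GKPS}. Section~\ref{sec:short} combines their idea with the convexity argument of pipage rounding~\cite{CCPV}.

\section{System Model and Problem Formulation}\label{sec:model}
Let $\N$ be a set of $n$ workers and $k\ge1$ an integer budget. The utility $f:2^\N\to\mathbb R_+$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. The requirement $\rr\in[0,1]^\N$ is rational and feasible, that is, $\sum_u r_u\le k$. Put $\rmin=\min_u r_u$. We write $\one_S$ for the indicator vector of $S$ and $\vee$ for the coordinate-wise maximum.

A policy picks sets $S_1,S_2,\dots$ of size at most $k$. Let $N_{u,t}$ count the selections of $u$ in the first $t$ rounds. Long-term fairness means
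\begin{equation}\label{eq:long}
\liminf_{t\to\infty}\E[N_{u,t}]/t\ge r_u\quad\text{for all }u.
\end{equation}
The policy is \emph{$1$-fair} if it always satisfies the stronger condition $N_{u,t}\ge r_ut-1$ for all $u$ and $t$. MMSM-CF asks to maximize $\liminf_T\frac1T\sum_{t\le T}\E f(S_t)$ subject to~\eqref{eq:long}. We denote its optimal value by $U$.

The multilinear extension is $F(\y)=\E f(R(\y))$, where $R(\y)$ contains each $u$ independently with probability $y_u$. We use the following standard facts~\cite{CCPV}.
\begin{itemize}
\item[(F1)] If $\y\le\y'$, then $\nabla F(\y)\ge\nabla F(\y')\ge\mathbf0$. In particular, $F$ is concave along nonnegative directions.
\item[(F2)] $F$ is convex along each direction $\one_{\{u\}}-\one_{\{v\}}$.
\item[(F3)] $\partial_uF(\y)=\E[f(R(\y)\cup\{u\})-f(R(\y)\setminus\{u\})]$, and the difference inside lies in $[0,f(\{u\})]$. Also, $|\partial_u\partial_vF|\le f(\{u\})$.
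\end{itemize}

\section{MMSM-CF with Long-Term Fairness Guarantees}\label{sec:long}
We first define the ratio and state the main theorem. We then give three algorithms, one for each range of the parameters.

\subsection{Reformulation and Main Result}
Let
\[
P=\Big\{\x:\ \rr\le\x\le\one,\ \sum\nolimits_u x_u=k\Big\}.
\]
By~\cite[Lemma~1]{LLJ}, some optimal policy draws every $S_t$ from one fixed distribution. By monotonicity, its sets can be padded to size $k$. Hence there is a random set $S^*$ with
\[
\E f(S^*)=U\quad\text{and}\quad \x^*:=\E\one_{S^*}\in P.
\]
Define the \emph{water level} and the water-filled vector by
\[
\lambda=\max\Big\{\tau\in[0,1]:\sum_u\max(r_u,\tau)\le k\Big\},\quad \z=\rr\vee\lambda\one.
\]
Then $\z\in P$ and $\lambda\ge\rmin$. If no quota exceeds $k/n$, then $\lambda=k/n$.

We assume $0<\lambda<1$, which loses no generality. If $\lambda=0$, then $P=\{\rr\}$, and deleting the workers with $r_u=0$ preserves $U$ and makes $\lambda$ positive. If $\lambda=1$, all workers can be selected. Put
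\[
C=\frac{\lambda}{1-\lambda},\qquad m=\max\Big\{1,\frac{\rmin}{1-\rmin}\Big\},
\]
and define
\begin{align}
\ell&=\max_{0<\tau\le1}\frac{1-\tau}{1+C(\tau^{-m}-1)/m},\label{eq:ell}\\
\rho&=\begin{cases}1-(1-\lambda)^{1/\lambda},&\lambda\le1/2,\\ 1-\ell,&\lambda\ge1/2.\end{cases}\label{eq:rho}
\end{align}
When $\lambda\ge1/2$, we have $1\le m\le C$. The next lemma evaluates $\ell$.

\begin{lemma}\label{lem:ell}
Let $D(\tau)=(m-(m+1)\tau+\tau^{m+1})/m$. This function is decreasing on $[0,1]$, and the equation $\theta^{m+1}=C\,D(\theta)$ has a unique root $\theta\in(0,1)$. The maximum in~\eqref{eq:ell} is attained at $\theta$, and
\[
\ell=D(\theta)=\theta^{m+1}/C.
\]
For fixed $\lambda$, the value $\ell$ is strictly decreasing in $m$. Moreover,
\[
\ell=\begin{cases}\dfrac{1-\lambda}{1+2\sqrt{\lambda(1-\lambda)}},&m=1,\\[2ex] (1-\lambda)\lambda^{\lambda/(1-\lambda)},&m=C.\end{cases}
\]
\end{lemma}

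Thus both branches of~\eqref{eq:rho} equal $3/4$ at $\lambda=1/2$. We have $\rho>1-1/e$ always, and $\rho\ge3/4$ when $\lambda\ge1/2$.

\begin{theorem}\label{thm:main}
For every feasible $\rr$ and every $\varepsilon\in(0,1)$, a randomized algorithm computes a point $\y\in P$ with
\[
\E F(\y)\ge(\rho-\varepsilon)U,
\]
in time polynomial in the input size and $1/\varepsilon$. Rounding $\y$ afresh in each round gives a policy that satisfies~\eqref{eq:long} and has $\E f(S_t)\ge(\rho-\varepsilon)U$ for every $t$.
\end{theorem}

The first claim follows from Theorems~\ref{thm:up}--\ref{thm:down} below, and the second from Lemma~\ref{lem:round} with $T=1$. The iterates of our algorithms lie outside $P$. The following observation brings them back without loss.

\begin{lemma}\label{lem:lift}
Suppose $\mathbf0\le\y\le B\one+A\bar\x$, where $\bar\x\in P$, $A\in[0,1]$, and $B\le\lambda(1-A)$. Then some point of $P$ dominates $\y$. One is found by raising coordinates of $\y\vee\rr$, up to at most $1$, until they sum to $k$.
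\end{lemma}
\begin{proof}
The point $(1-A)\z+A\bar\x$ lies in $P$ and dominates $\y\vee\rr$. So the coordinates of $\y\vee\rr$ sum to at most $k$.
\end{proof}

We call this operation \emph{completion}. All three algorithms use the step size $\delta=1/\lceil10n^2/\varepsilon\rceil$. They estimate each partial derivative by averaging $\delta^{-2}$ fresh samples in (F3). We write $\widehat\partial_uF$ and $\widehat\nabla F$ for the estimates.

\subsection{FairUp: The Case $\lambda\le1/2$}
\subsubsection{Algorithm Design}
FairUp runs measured continuous greedy~\cite{FNS} past time $1$, with directions taken from $P$. Let $\Lambda=-\ln(1-\lambda)/\lambda$. Choose an integer $J$ with
\[
e^{-\Lambda}\le(1-\delta)^J\le e^{-\Lambda}+2\delta.
\]
Start from $\y^0=\mathbf0$. For $j=0,\dots,J-1$, choose $\x^j\in P$ to maximize $\sum_u x_u(1-y^j_u)\widehat\partial_uF(\y^j)$, and set
\[
y^{j+1}_u=y^j_u+\delta x^j_u(1-y^j_u).
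\]
Return the completion of $\y^J$.

\subsubsection{Performance of FairUp}
\begin{theorem}\label{thm:up}
If $\lambda\le1/2$, FairUp returns $\y\in P$ with $\E F(\y)\ge(\rho-\varepsilon)U$.
\end{theorem}
The point $\y^J$ may violate the large quotas. The tangent to $1-e^{-\Lambda x}$ at $x=\lambda$ shows that the unused budget suffices to repair all of them.

\subsection{FairDouble: The Case $\rmin\le1/2<\lambda$}
\subsubsection{Algorithm Design}
As in double greedy~\cite{BFNS,FK}, a lower point and an upper point move toward each other. To handle the quotas, we choose each direction by solving a zero-sum game on $P\times P$.

Let $\sigma=2\sqrt{\lambda(1-\lambda)}$. Choose a rational $s\ge0$ with $\frac{\sigma}{1+\sigma}-\delta\le s\le\frac{\sigma}{1+\sigma}$. For $d,x\in[0,1]$, put
\begin{align*}
\alpha(d,x)&=(1-s)(1-\lambda)d-sx(1-d),\\
\beta(d,x)&=s(1-x)d-(1-s)\lambda(1-d).
\end{align*}
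Start from $\va^0=\mathbf0$ and $\vb^0=\one$. For $j=0,\dots,1/\delta-1$, let
\[
\Psi_j(\vd,\x)=\sum_u\big[\alpha(d_u,x_u)\partial_uF(\va^j)+\beta(d_u,x_u)\partial_uF(\vb^j)\big],
\]
and let $\widehat\Psi_j$ be the same expression with estimated derivatives. Choose $\vd^j\in P$ to maximize $\min_{\x\in P}\widehat\Psi_j(\vd,\x)$, and set
\[
\va^{j+1}=\va^j+\delta\vd^j,\qquad \vb^{j+1}=\vb^j-\delta(\one-\vd^j).
\]
Return $\y=\va^{1/\delta}=\vb^{1/\delta}$.

\subsubsection{Performance of FairDouble}
\begin{theorem}\label{thm:double}
If $\rmin\le1/2<\lambda$, FairDouble returns $\y\in P$ with $\E F(\y)\ge(\rho-\varepsilon)U$.
\end{theorem}
The payoff $\Psi_j$ bounds the growth of a potential from below. The game has nonnegative value because any $\x$ can be answered by $s\x+(1-s)\z$.

\subsection{FairDown: The Case $\rmin>1/2$}
\subsubsection{Algorithm Design}
FairDown starts with every worker fully selected. It keeps a lower bound $\tau_j$ on all coordinates of its current point, and moves toward the best point of the shrunken polytope $\tau_jP$. Large quotas make $\tau_j$ fall slowly, so these targets remain valuable.

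Start from $\y^0=\one$, $A_0=0$, and $B_0=1$. While $B_j>\lambda(1-A_j)$, do the following.
\begin{enumerate}
\item Put $\tau_j=B_j+\rmin A_j$.
\item Choose $\x^j\in P$ to maximize $\ip{\x}{\widehat\nabla F(\y^j)}$.
\item Set $\y^{j+1}=(1-\delta)\y^j+\delta\tau_j\x^j$.
\item Set $A_{j+1}=(1-\delta)A_j+\delta\tau_j$ and $B_{j+1}=(1-\delta)B_j$.
\end{enumerate}
Return the completion of the last iterate.

\subsubsection{Performance of FairDown}
\begin{theorem}\label{thm:down}
If $\rmin>1/2$, FairDown stops within $2/\delta$ steps and returns $\y\in P$ with $\E F(\y)\ge(\rho-\varepsilon)U$.
\end{theorem}
The analysis of continuous greedy compares $\y$ with the point $\y\vee\one_{S^*}$ above it. We compare $\y$ with the point $\tau\one_{S^*}$ below it. This shows that $F(\y^j)/U$ keeps up with $A_j+B_j$, which ends near $1-\ell$ or higher.

\textbf{Remark:} Here $m>1$. By Lemma~\ref{lem:ell}, $\rho$ is strictly larger than the optimal ratio without quotas at density $\lambda$. For equal quotas $r$ and $k\ge n/2$, Theorems~\ref{thm:main} and~\ref{thm:hard} therefore give a sharp threshold: fairness improves the optimal ratio if and only if $r>1/2$.

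\subsection{Complexity}
Each algorithm takes at most $2/\delta$ steps, with $O(n/\delta^2)$ queries per step, for a total of $O(n^7/\varepsilon^3)$ queries. Each step solves one linear program. For FairDouble, this program is obtained by dualizing the inner minimum, since $\widehat\Psi_j$ is affine in each argument. Rounding needs no queries.

\section{MMSM-CF with Short-Term Fairness Guarantees}\label{sec:short}
If the rounds are rounded independently, a worker can fall far behind its quota. Rounding them jointly, in the manner of~\cite{GPP}, prevents this and preserves the utility bound.

\begin{lemma}\label{lem:round}
Let $\y\in[0,1]^\N$ have coordinate sum $k$, and let $T\ge1$. In time polynomial in the input size and $T$, one can sample sets $S_1,\dots,S_T$ of size $k$ such that, for all $u$ and $t\le T$,
\[
\PP\{u\in S_t\}=y_u,\qquad \E f(S_t)\ge F(\y),
\]
and always $\lfloor ty_u\rfloor\le N_{u,t}\le\lceil ty_u\rceil$.
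\end{lemma}

\begin{theorem}\label{thm:short}
For every feasible $\rr$ and every $T$, one can sample a $T$-round schedule with $\E f(S_t)\ge(\rho-\varepsilon)U$ and, always, $N_{u,t}\ge\lfloor r_ut\rfloor$, for all $u$ and $t\le T$. The time is polynomial in the input size, $1/\varepsilon$, and $T$. If $T\rr$ is integral, repeating the schedule gives both guarantees for all $t\ge1$, and hence a $1$-fair policy.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} to the point $\y\ge\rr$ of Theorem~\ref{thm:main}. If $T\rr$ is integral, each full block selects $u$ at least $Tr_u$ times. Hence $N_{u,iT+t}\ge iTr_u+\lfloor r_ut\rfloor=\lfloor r_u(iT+t)\rfloor$.
\end{proof}

\textbf{Remark:} For an unbounded horizon, the time is polynomial in a common denominator of the quotas, rather than in its logarithm. Quotas given in whole percentages need only $T=100$.

\section{Optimality of the Ratio}\label{sec:hard}
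The \emph{$h$-fold copy} of $(\N,\rr,k)$ replaces each worker by $h$ workers with the same quota and has budget $hk$. It has the same $\lambda$, $m$, and $\rho$. Let $W=\{u:r_u\le\lambda\}$. This set is nonempty by the maximality of $\lambda$.

\begin{theorem}\label{thm:hard}
Fix $(\N,\rr,k)$ satisfying one of these conditions:
\begin{itemize}
\item[(a)] $1/\lambda$ is an integer;
\item[(b)] $\lambda\le1/2$, and $r_u=0$ for all $u\in W$;
\item[(c)] $\lambda\ge1/2$, $m$ is an integer, and at least $(m+1)(1-\lambda)|W|$ workers have $r_u\le m/(m+1)$.
\end{itemize}
For every $\varepsilon>0$ there are $c,\nu>0$ such that the following holds for infinitely many $h$. Suppose that, for every utility on the $h$-fold copy, a randomized algorithm makes at most $e^{ch}$ queries and outputs a set $S$ with $|S|\le hk$ and $\PP\{u\in S\}\ge r_u-\nu$ for all $u$. Then $\E f(S)<(\rho+\varepsilon)U$ for some monotone submodular $f$.
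\end{theorem}

The theorem covers stationary fair policies. By taking $S$ from a uniformly random round, it also covers $1$-fair schedules of any length $T\ge1/\nu$. The bound must be on the total number of queries, since a policy that keeps querying forever can eventually learn $f$.

In the proof, the workers outside $W$ have no value. Their quotas leave a budget of $\lambda|W|$ for $W$. Inside $W$ we hide a distribution of good sets that meets all quotas.

\textbf{Remark:} For equal quotas $r$, the ratio $\rho$ is thus optimal if $n/k$ is an integer, if $r\le1/2\le k/n$, or if $1/(1-r)$ is an integer. The last case includes $r=0$.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates~\eqref{eq:rho} for equal quotas. The entries are worst-case guarantees, not simulation results, and each is optimal by Theorem~\ref{thm:hard}. The ratio of~\cite{LLJ} is $0.6321$ in every row.

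\begin{table}[ht]
\caption{Optimal ratios for equal quotas}\label{tab}
\centering
\begin{tabular}{cccl}
\toprule
$k/n$&$r$&$\rho$&Algorithm\\\midrule
$1/10$&any feasible&$0.6513$&FairUp\\
$1/2$&any feasible&$0.7500$&FairUp\\
$2/3$&$\le1/2$&$0.8284$&FairDouble\\
$2/3$&$2/3$&$0.8519$&FairDown\\
$9/10$&$\le1/2$&$0.9375$&FairDouble\\
$9/10$&$2/3$&$0.9434$&FairDown\\
$9/10$&$9/10$&$0.9613$&FairDown\\\bottomrule
\end{tabular}
\end{table}

The main experiment of~\cite{LLJ} has $n=10$ and $k=6$, with two quotas of $0.21$, six of $0.42$, and two of $0.63$. There $\lambda=(6-1.26)/8=0.5925$ and $m=1$, so $\rho\approx0.7945$. Condition~(c) holds, so this ratio is optimal for large copies of that setting.

\section{Conclusion}\label{sec:conc}
We improved the $1-1/e$ guarantee for MMSM-CF for every feasible requirement, and showed that the improvement is compatible with short-term fairness. The new ratio is optimal under each condition of Theorem~\ref{thm:hard}. The exact ratio for other requirements remains open. The simplest such case has all quotas equal to $k/n$, with neither $n/k$ nor $n/(n-k)$ an integer.

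\begin{thebibliography}{99}
\bibitem{LLJ} F. Li, J. Liu, and B. Ji, ``Federated learning with fair worker selection: A multi-round submodular maximization approach,'' arXiv:2107.11728, 2021.
\bibitem{FSS} Y. Filmus, R. Schwartz, and A. V. Smal, ``Separating coverage and submodular: Maximization subject to a cardinality constraint,'' arXiv:2411.05553, 2024.
\bibitem{FK} M. Feldman and A. Kuhnle, ``Bicriteria submodular maximization,'' arXiv:2507.10248, 2025.
\bibitem{TYM} S. Tang, J. Yuan, and T. Mensah-Boateng, ``Achieving long-term fairness in submodular maximization through randomization,'' arXiv:2304.04700, 2023.
\bibitem{TY} S. Tang and J. Yuan, ``Beyond submodularity: A unified framework of randomized set selection with group fairness constraints,'' arXiv:2304.06596, 2023.
\bibitem{HTNV} M. El Halabi, J. Tarnawski, A. Norouzi-Fard, and T.-D. Vuong, ``Fairness in submodular maximization over a matroid constraint,'' arXiv:2312.14299.
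\bibitem{CRSVZ} C. Chekuri, L. Rohwedder, N. Singer, J. Vondr\'ak, and R. Zenklusen, ``Submodular maximization over bipartite perfect matchings and matroid intersection bases,'' arXiv:2609.21696, 2026.
\bibitem{FNS} M. Feldman, J. Naor, and R. Schwartz, ``A unified continuous greedy algorithm for submodular maximization,'' in \emph{FOCS}, 2011.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, ``Submodular maximization with cardinality constraints,'' in \emph{SODA}, 2014.
\bibitem{MSV} V. Mirrokni, M. Schapira, and J. Vondr\'ak, ``Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions,'' in \emph{EC}, 2008.
\bibitem{Von} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
\bibitem{BCPV} S. Baruah, N. Cohen, C. G. Plaxton, and D. Varvel, ``Proportionate progress: A notion of fairness in resource allocation,'' \emph{Algorithmica}, vol.~15, 1996.
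\bibitem{GPP} P. G\"olz, D. Peters, and A. D. Procaccia, ``In this apportionment lottery, the house always wins,'' arXiv:2202.11061, 2022.
\bibitem{GKPS} R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, ``Dependent rounding and its applications to approximation algorithms,'' \emph{J. ACM}, vol.~53, 2006.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:ell}}
\begin{proof}
We have $D(0)=1$, $D(1)=0$, and $D'(\tau)=-\frac{m+1}{m}(1-\tau^m)<0$ on $[0,1)$. So $\theta$ exists and is unique. Put $\ell'=\theta^{m+1}/C=D(\theta)$ and
\[
\varphi(\tau)=1-\tau-\ell'\big(1+C(\tau^{-m}-1)/m\big).
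\]
The function $\varphi$ is concave, and $\varphi'(\tau)=-1+(\theta/\tau)^{m+1}$ vanishes at $\theta$. Also,
\[
\varphi(\theta)=1-\theta-\frac{\theta-\theta^{m+1}}{m}-\ell'=D(\theta)-\ell'=0.
\]
Hence $\varphi\le0$, with equality at $\theta$. This proves that $\ell=\ell'$ and that $\theta$ is a maximizer.

For $\tau\in(0,1)$, the quantity $(\tau^{-m}-1)/m$ strictly increases with $m$. Since the maximizer lies in $(0,1)$, $\ell$ strictly decreases with $m$.

If $m=1$, then $D(\tau)=(1-\tau)^2$, so $\theta=\sqrt C/(1+\sqrt C)$ and $\ell=(1+\sqrt C)^{-2}$. If $m=C$, the equation for $\theta$ gives $\theta=m/(m+1)=\lambda$, so $\ell=\lambda^{C+1}/C$. These are the stated values.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Build a network with a node for each round $t$, a node for each pair $(u,t)$, and a sink. Send flow $y_u$ from $t$ to $(u,t)$. Send flow $ty_u$ from $(u,t)$ to $(u,t+1)$, where $(u,T+1)$ denotes the sink. The net outflow is $k$ at a round node, $0$ at a pair node, and $-kT$ at the sink.

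Since these numbers are integers, no node meets exactly one arc with fractional flow. So, as long as fractional arcs exist, they contain a simple undirected cycle. Let $a,b>0$ be the amounts that can be pushed around this cycle in its two directions until some arc first becomes integral. Push $a$ in the first direction with probability $b/(a+b)$, and otherwise push $b$ in the second.

This step preserves all net outflows and the expected flow on each arc. Integral arcs never change again. After at most $2nT$ steps, each arc therefore carries the floor or the ceiling of its initial flow.

Let $S_t$ consist of those $u$ for which the arc from $t$ to $(u,t)$ ends with flow $1$. Then $|S_t|=k$ and $\PP\{u\in S_t\}=y_u$. By conservation, the arc leaving $(u,t)$ carries $N_{u,t}$, which gives the bounds on $N_{u,t}$.

Finally, let $\y^{(t)}$ be the vector of flows leaving node $t$. A simple cycle through $t$ uses exactly two of these arcs and changes them by opposite amounts. So each step either fixes $\y^{(t)}$ or moves it, with mean zero, along some $\one_{\{u\}}-\one_{\{v\}}$. By (F2) and Jensen's inequality, $\E F(\y^{(t)})$ never decreases. It starts at $F(\y)$ and ends at $\E f(S_t)$.
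\end{proof}

\subsection{Sampling and Discretization Errors}
\begin{lemma}\label{lem:err}
Fix $\y\in[0,1]^\N$, and let $e_u=\widehat\partial_uF(\y)-\partial_uF(\y)$.
\begin{itemize}
\item[(i)] $x_uf(\{u\})\le U$ for all $\x\in P$ and all $u$.
\item[(ii)] Fix weights $c_u\in[0,1]$. If $\x\in P$ maximizes $\sum_uc_ux_u\widehat\partial_uF(\y)$, then
\[
\E\sum_uc_ux_u\partial_uF(\y)\ge\sum_uc_ux^*_u\partial_uF(\y)-2n\delta U.
\]
\item[(iii)] Let $\lambda\ge1/2$. Then $\E\sum_u|e_u|\le2n\delta U$. If also $\y'\in[0,1]^\N$ and $\|\y'-\y\|_\infty\le\delta$, then
\[
F(\y')\ge F(\y)+\ip{\y'-\y}{\nabla F(\y)}-n^2\delta^2U.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Rounding $\x$ in each round gives a fair policy that selects $u$ with probability $x_u$. By monotonicity its utility is at least $x_uf(\{u\})$, which proves (i).

By (F3), $e_u$ has mean zero and variance at most $\delta^2f(\{u\})^2$. So $\E|e_u|\le\delta f(\{u\})$. With (i), this gives
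\[
\E\sum_u|e_u|\max_{\x\in P}x_u\le n\delta U.
\]
Using this bound once for $\x$ and once for $\x^*$ proves (ii).

If $\lambda\ge1/2$, then (i) applied to $\z$ gives $f(\{u\})\le2U$. Now (iii) follows from the bound on $\E|e_u|$, and from Taylor's theorem with (F3).
\end{proof}

Below, we apply this lemma conditionally on all earlier steps.

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
\emph{Feasibility.} Let $\bar\x\in P$ be the average of $\x^0,\dots,\x^{J-1}$. Since $1-\delta x\ge(1-\delta)^x$ for $x\in[0,1]$,
\[
1-y^J_u=\prod_j(1-\delta x^j_u)\ge(1-\delta)^{J\bar x_u}\ge e^{-\Lambda\bar x_u}.
\]
The increasing concave function $1-e^{-\Lambda x}$ fixes both $0$ and $\lambda$. So its slope $A$ at $\lambda$ lies in $[0,1]$, and its tangent there gives $y^J_u\le\lambda(1-A)+A\bar x_u$. Lemma~\ref{lem:lift} applies, and completion does not decrease $F$.

\emph{Utility.} Fix $j$, let $R=R(\y^j)$, and put
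\[
w_u=(1-y^j_u)\partial_uF(\y^j)=\E[f(R\cup\{u\})-f(R)].
\]
For every set $S$, submodularity and monotonicity give $\sum_{u\in S}w_u\ge f(S)-F(\y^j)$. Averaging over $S^*$, as in~\cite[Lemma~2]{LLJ}, we get $\ip{\x^*}{\w}\ge U-F(\y^j)$.

The set $R(\y^{j+1})$ is distributed as the union of $R$ and an independent set $R(\delta\x^j)$. Counting only the outcomes in which the latter is a singleton,
\begin{align*}
F(\y^{j+1})-F(\y^j)&\ge\delta(1-n\delta)\ip{\x^j}{\w}\\
&\ge\delta\ip{\x^j}{\w}-n^2\delta^2U.
\end{align*}
The last step uses $\ip{\x^j}{\w}\le nU$, from Lemma~\ref{lem:err}(i). By Lemma~\ref{lem:err}(ii),
\[
U-\E F(\y^{j+1})\le(1-\delta)\big(U-\E F(\y^j)\big)+3n^2\delta^2U.
\]
Hence $U-\E F(\y^J)\le(e^{-\Lambda}+2\delta+3n^2\delta)U$. Since $e^{-\Lambda}=1-\rho$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:double}}
\begin{proof}
We have $\mathbf0\le\va^j\le\vb^j\le\one$ and $\vb^j-\va^j=(1-j\delta)\one$. The output is the average of the $\vd^j$, so it lies in $P$.

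\emph{The game has nonnegative value.} For $x\in[0,1]$ and $d=sx+(1-s)\lambda$, direct expansion gives
\begin{align*}
\alpha(d,x)+\beta(d,x)&=d-sx-(1-s)\lambda=0,\\
\alpha(d,x)&=(1-s)^2\lambda(1-\lambda)-s^2x(1-x).
\end{align*}
The last expression is nonnegative, because $x(1-x)\le1/4$ and $s\le(1-s)\sigma$. Since $\nabla F(\va^j)\ge\nabla F(\vb^j)$, it follows that
\[
\Psi_j\big(s\x+(1-s)\lambda\one,\ \x\big)\ge0\quad\text{for all }\x\in P.
\]
Both $\alpha$ and $\beta$ are nondecreasing in $d$, and the gradients are nonnegative. So the inequality persists when the first argument is raised to $s\x+(1-s)\z\in P$. The payoff is affine in each argument, and the minimax theorem gives
\[
\max_{\vd\in P}\min_{\x\in P}\Psi_j(\vd,\x)\ge0.
\]
As $|\alpha|,|\beta|\le1$, Lemma~\ref{lem:err}(iii) gives $\E\sup|\widehat\Psi_j-\Psi_j|\le4n\delta U$. Therefore
\begin{equation}\label{eq:game}
\E\Psi_j(\vd^j,\x^*)\ge-8n\delta U.
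\end{equation}

\emph{The potential.} Let $\mathbf o^j=\va^j+(1-j\delta)\one_{S^*}$, with $S^*$ independent of the algorithm. Define
\[
\Phi_j=s\,\E_{S^*}F(\mathbf o^j)+(1-s)\big[(1-\lambda)F(\va^j)+\lambda F(\vb^j)\big].
\]
We have $\va^j\le\mathbf o^j\le\vb^j$ and $\mathbf o^{j+1}-\mathbf o^j=\delta(\vd^j-\one_{S^*})$. Treating $u\notin S^*$ and $u\in S^*$ separately, (F1) gives
\begin{multline*}
\E_{S^*}\ip{\vd^j-\one_{S^*}}{\nabla F(\mathbf o^j)}\ge{}\\
\sum_u\big[(1-x^*_u)d^j_u\,\partial_uF(\vb^j)-x^*_u(1-d^j_u)\,\partial_uF(\va^j)\big].
\end{multline*}
Apply Lemma~\ref{lem:err}(iii) to the three terms of $\Phi_j$, whose weights sum to $1$. This yields
\[
\Phi_{j+1}-\Phi_j\ge\delta\Psi_j(\vd^j,\x^*)-n^2\delta^2U.
\]
Summing over $j$ and using~\eqref{eq:game}, we get $\E F(\y)=\E\Phi_{1/\delta}\ge\Phi_0-9n^2\delta U$. Since $f(\N)\ge U$,
\[
\Phi_0\ge\big(1-(1-s)(1-\lambda)\big)U\ge\Big(1-\frac{1-\lambda}{1+\sigma}-\delta\Big)U.
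\]
Here $m=1$, so the right side is $(\rho-\delta)U$ by Lemma~\ref{lem:ell}. The total loss is at most $10n^2\delta U\le\varepsilon U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:down}}
\begin{proof}
Here $\rmin=m/(m+1)$ and $1<m\le C$. The numbers $A_j$, $B_j$, and $\tau_j=B_j+\rmin A_j$ are deterministic. The updates give
\[
B_j=(1-\delta)^j,\qquad \tau_j=\Big(1-\frac{\delta}{m+1}\Big)^j.
\]
Put $D_j=1-A_j-B_j$. Then $D_0=0$ and
\begin{align}
D_{j+1}&=(1-\delta)D_j+\delta(1-\tau_j),\label{eq:Drec}\\
mD_j&=m-(m+1)\tau_j+B_j.\label{eq:Did}
\end{align}
In particular, $D_j\ge0$ and $A_j\in[0,1]$. The stopping condition $B_j\le\lambda(1-A_j)$ is equivalent to $B_j\le CD_j$.

\emph{Feasibility.} By induction and the convexity of $P$, we have $\y^j=B_j\one+A_j\bar\x^j$ for some $\bar\x^j\in P$. Consequently,
\begin{equation}\label{eq:floor}
\tau_j\one\le\y^j\le\one,
\end{equation}
and Lemma~\ref{lem:lift} applies when the algorithm stops.

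\emph{Stopping time.} For $j=2/\delta$,
\[
\tau_j\le e^{-2/(m+1)}\le e^{-1/m}\le\frac{m}{m+1}.
\]
Then~\eqref{eq:Did} gives $B_j\le mD_j\le CD_j$. So the stopping index $J$ satisfies $1\le J\le2/\delta$.

\emph{The final value of $D_j$.} Bernoulli's inequality gives $B_j\le\tau_j^{m+1}$. By~\eqref{eq:Did}, it follows that $D_j\le D(\tau_j)$. Take $j=J-1$, and let $\theta$ be as in Lemma~\ref{lem:ell}. If $\tau_j\ge\theta$, then $D_j\le D(\theta)=\ell$. If $\tau_j<\theta$, we use the fact that the algorithm has not stopped:
\[
D_j<B_j/C\le\theta^{m+1}/C=\ell.
\]
In both cases, \eqref{eq:Drec} gives $D_J\le\ell+\delta$.

\emph{Utility.} By~\eqref{eq:floor}, the direction $\y^j-\tau_j\one_S$ is nonnegative for every set $S$. Concavity along $\one_S$, and then along this direction, gives
\[
\tau_jf(S)\le F(\tau_j\one_S)\le F(\y^j)+\ip{\tau_j\one_S-\y^j}{\nabla F(\y^j)}.
\]
Averaging over $S^*$, we obtain the key inequality
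\[
\ip{\tau_j\x^*-\y^j}{\nabla F(\y^j)}\ge\tau_jU-F(\y^j).
\]
The algorithm moves by $\delta(\tau_j\x^j-\y^j)$. So parts (ii) and (iii) of Lemma~\ref{lem:err} yield
\[
\E F(\y^{j+1})\ge(1-\delta)\E F(\y^j)+\delta\tau_jU-3n^2\delta^2U.
\]
We also have
\[
A_{j+1}+B_{j+1}=(1-\delta)(A_j+B_j)+\delta\tau_j
\]
and $F(\y^0)=f(\N)\ge U$. By induction, $\E F(\y^j)\ge(A_j+B_j-3n^2\delta)U$ for all $j\le J$. At $j=J$, this is at least $(1-\ell-\delta-3n^2\delta)U\ge(\rho-\varepsilon)U$. Completion does not decrease $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
We first give the form of the smoothing lemma of~\cite{MSV,Von} that we need. Fix positive weights $w=(w_1,\dots,w_p)$ with sum $1$. For $\xi\in[0,1]^p$, write $\bar\xi=\sum_iw_i\xi_i$. Call a function \emph{admissible} if it vanishes at $\mathbf0$, its first partial derivatives are nonnegative, and all its second partial derivatives are nonpositive.

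\begin{lemma}\label{lem:smooth}
Let $G$ be continuous on $[0,1]^p$, and $C^2$ and admissible on $[0,1)^p$. Put $g(\tau)=G(\tau\one)$, and assume $\nabla G(\tau\one)=g'(\tau)w$ for $\tau<1$. For every $\varepsilon'>0$ there are $\eta>0$ and an admissible $C^2$ function $\widehat G$ on $[0,1]^p$ such that $|\widehat G-G|\le\varepsilon'$, and $\widehat G(\xi)=\widehat G(\bar\xi\one)$ whenever $\|\xi-\bar\xi\one\|_2\le\eta$.
\end{lemma}
\begin{proof}
Scale the argument of $G$ by a factor slightly below $1$. This preserves the hypotheses and changes $G$ by at most $\varepsilon'/2$. So we may assume that $G$ is $C^2$ on the closed cube. The implicit constants below depend only on this $G$ and on $w$.

Let $q(\xi)=\|\xi-\bar\xi\one\|_2$ and $\Delta(\xi)=G(\xi)-g(\bar\xi)$. Both $\Delta$ and $\nabla\Delta$ vanish on the diagonal, so $\Delta=O(q^2)$ and $\nabla\Delta=O(q)$. Off the diagonal, $\nabla q=O(1)$ and $\nabla^2q=O(1/q)$.

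Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For small $\zeta>0$, put $\chi(q)=\psi(1+\zeta\ln(q/\zeta))$ and $\chi(0)=0$. Then $\chi=0$ for $q\le\eta:=\zeta e^{-1/\zeta}$, and $\chi=1$ for $q\ge\zeta$. Both $q\chi'$ and $q^2\chi''$ are $O(\zeta)$.

Let $\widetilde G=g(\bar\xi)+\chi(q)\Delta$. Then $|\widetilde G-G|=O(\zeta^2)$. By the product rule and the bounds above,
\begin{align*}
\nabla\widetilde G&=\chi\nabla G+(1-\chi)g'(\bar\xi)w+O(\zeta),\\
\nabla^2\widetilde G&=\chi\nabla^2G+(1-\chi)g''(\bar\xi)ww^{\mathsf T}+O(\zeta).
\end{align*}
The main terms have the required signs, since $g'\ge0\ge g''$. The function $3\bar\xi-\bar\xi^2$ has first derivatives at least $w_i$ and second derivatives $-2w_iw_j$. Hence
\[
\widehat G=\widetilde G+K\zeta(3\bar\xi-\bar\xi^2)
\]
is admissible for a large constant $K$ independent of $\zeta$. It depends only on $\bar\xi$ when $q\le\eta$. A small enough $\zeta$ completes the proof.
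\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We work in the $h$-fold copy, and $W$ now denotes the copies of the workers with $r_u\le\lambda$. We take $h$ large and such that all set sizes below are integers. This is possible because $\lambda$ is rational. Since $\z\in P$,
\begin{equation}\label{eq:budget}
hk=\lambda|W|+\sum_{u\notin W}r_u.
\end{equation}
In each case we will specify a set $V\subseteq W$ of size proportional to $h$, weights $w$, a function $G$ as in Lemma~\ref{lem:smooth}, and a point $\theta\in(0,1)$. Put $\gamma=g'(\theta)$. Fix a small $\varepsilon'>0$, and take $\widehat G$ and $\eta$ from the lemma.

\emph{The instances.} Let $\Pi=(V_1,\dots,V_p)$ be a uniformly random partition of $V$ with $|V_i|=w_i|V|$. Put $\xi_i(S)=|S\cap V_i|/|V_i|$. Then $\bar\xi(S)=|S\cap V|/|V|$ does not depend on $\Pi$. Define
\begin{align*}
f_\Pi(S)&=\widehat G(\xi(S))+\gamma|S\cap(W\setminus V)|/|V|,\\
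f_0(S)&=\widehat G(\bar\xi(S)\one)+\gamma|S\cap(W\setminus V)|/|V|.
\end{align*}
By admissibility, both functions are monotone and submodular and vanish at $\emptyset$. They are bounded independently of $h$.

\emph{The value of the algorithm.} For a fixed $S$, Hoeffding's inequality for sampling without replacement~\cite{Hoe} gives
\[
\PP\{|\xi_i(S)-\bar\xi(S)|>\eta/\sqrt p\}\le2e^{-2\eta^2|V_i|/p}.
\]
So there is $c>0$ such that, for large $h$, we have $\PP\{f_\Pi(S)\ne f_0(S)\}\le e^{-2ch}$ for every $S$.

Fix the algorithm's random bits and run it on $f_0$. By a union bound, with probability $1-o(1)$ over $\Pi$, the two functions agree on all its queries and on its output $S_0$. In that event, the run on $f_\Pi$ is identical. Hence the algorithm's expected value on $f_\Pi$, averaged over $\Pi$, is at most $\E f_0(S_0)+o(1)$.

The algorithm meets the quotas up to $\nu$ on the input $f_0$. By~\eqref{eq:budget}, $\E|S_0\cap W|\le\lambda|W|+\nu hn$. Concavity gives $g(\tau)\le g(\theta)+\gamma(\tau-\theta)$, and so
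\[
f_0(S)\le g(\theta)-\gamma\theta+\gamma|S\cap W|/|V|+\varepsilon'.
\]
Thus, for small $\nu$ and large $h$, there is a partition $\Pi$ on which the algorithm earns at most $U_1+3\varepsilon'$ in expectation, where
\[
U_1=g(\theta)-\gamma\theta+\gamma\lambda|W|/|V|.
\]

\emph{The optimal value.} In each case we give, for every $\Pi$, a random subset of $W$ of size $\lambda|W|$ that meets the quotas in $W$. Its value will be at least $U_0-\varepsilon'$, where $U_0\ge1$ and $U_1=\rho U_0$. By~\eqref{eq:budget} and Lemma~\ref{lem:round}, the remaining budget can meet the quotas outside $W$. So $U\ge U_0-\varepsilon'$, and a small enough $\varepsilon'$ proves the theorem.

\emph{Case (a).} Take $V=W$, $p=1/\lambda$, equal weights, $\theta=\lambda$, and
\[
G(\xi)=1-\prod_i(1-\xi_i).
\]
This function is admissible, and symmetry gives the gradient condition. We have $U_1=g(\lambda)=\rho$. A uniformly random block has size $\lambda|W|$ and contains each $u\in W$ with probability $\lambda\ge r_u$. It gives $U_0=1$.

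\emph{Case (b).} Take $V=W$, $w=(\lambda,1-\lambda)$, $\theta=\lambda$, and
\[
G(\xi)=1-(1-\xi_1)(1-\xi_2)^{1/\lambda-1}.
\]
This function is admissible because $1/\lambda-1\ge1$. Moreover, $g(\tau)=1-(1-\tau)^{1/\lambda}$ and
\[
\nabla G(\tau\one)=(1-\tau)^{1/\lambda-1}(1,\,1/\lambda-1)=g'(\tau)w.
\]
Again $U_1=\rho$. The quotas in $W$ are zero, so the single set $V_1$ gives $U_0=1$.

\emph{Case (c).} Let $V$ consist of $(m+1)(1-\lambda)|W|$ workers with $r_u\le m/(m+1)$. They lie in $W$, since $m\le C$ means $m/(m+1)\le\lambda$. Take $p=m+1$, equal weights, $\theta$ from Lemma~\ref{lem:ell}, and
\[
G(\xi)=\frac1m\Big(\sum_i\xi_i-\prod_i\xi_i\Big).
\]
This function is admissible and symmetric, and $g=1-D$. We compute
\[
\gamma=\frac{m+1}{m}(1-\theta^m),\qquad g(\theta)-\gamma\theta=\theta^{m+1}.
\]
Since $\lambda|W|/|V|=C/(m+1)$,
\[
U_1=\theta^{m+1}+C(1-\theta^m)/m.
\]
Now select all of $W$ except one uniformly random block. This set has size $\lambda|W|$. It contains each worker of $V$ with probability $m/(m+1)$ and every other worker of $W$ with probability $1$, so it meets the quotas in $W$. At this set $G$ equals $1$. Using $|W\setminus V|/|V|=(C-m)/(m+1)$, we may take
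\[
U_0=1+\gamma\frac{C-m}{m+1}=\theta^m+C(1-\theta^m)/m.
\]
Then $U_0\ge1$, and Lemma~\ref{lem:ell} gives
\[
1-\frac{U_1}{U_0}=\frac{1-\theta}{1+C(\theta^{-m}-1)/m}=\ell.
\]
So $U_1=\rho U_0$, as required.
\end{proof}
\end{document}
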